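# Voter Participation Control in Online Polls: Single-Exponential Time in the Width and the Inverse Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An online poll spreads through a social network from the person who starts it. Paying a voter to abstain therefore also silences everyone who could be reached only through that voter. De, Dey and Sanyal studied this attack on plurality polls with $n$ voters, $m$ candidates and a network of treewidth $w$. Their running time contains a factor $n^{O(mw)}$ for making a candidate win (constructive control), and a factor $n^{O(w)}$ for making some rival outscore a candidate (destructive control).

We give a deterministic algorithm that makes the preferred candidate win within the budget, provided the budget suffices for a lead of a $\delta$ fraction of the votes cast. Its running time is
$$2^{O(w)}\Big(1+\frac1{m\delta}\Big)^{O(m)}\mathsf{poly}(n,m)\ \le\ 2^{O(w+1/\delta)}\,\mathsf{poly}(n,m).$$
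Thus, for a fixed margin, no bound on the number of candidates is needed. Taking $\delta=1/n$ solves constructive control exactly in time $2^{O(w)}(1+n/m)^{O(m)}\mathsf{poly}(n,m)$. We solve destructive control exactly in time $2^{O(w)}\mathsf{poly}(n,m)$. The bounds also hold when $w$ is the Boolean-width of a given decomposition.

On trees, the exponent $1/\delta$ cannot be made effectively sublinear unless FPT = W[1], and exact constructive control is W[2]-hard with parameter $m$. On general networks, the problem is NP-hard for two candidates and some fixed margin.

## 1 Introduction

In a poll conducted over a social network, the electorate forms as the poll runs. One person posts a question, and each participant exposes it to further people. Someone who wants a particular result need not change any opinion. It may be enough to persuade a few well-placed people to ignore the poll.

De, Dey and Sanyal [1] formalized this kind of election control. Their algorithm for making a candidate win is polynomial when both the treewidth and the number of candidates are constant. They asked whether fixed-parameter algorithms exist, and whether approximation can remove either restriction. We settle the first question. For the second, we keep the budget exact and relax the margin of victory. Under this relaxation the restriction on the candidates disappears, while some restriction on the network remains necessary unless P = NP.

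## 2 Related Work

The complexity of election control was first studied by Bartholdi, Tovey and Trick [2]. Wilder and Vorobeychik [3] considered control through social influence. The closest work is [1], which solves destructive control in time $w^{O(w)}n^{O(w)}\mathsf{poly}(n,m)$ and constructive control in time $w^{O(w)}n^{O(mw)}\mathsf{poly}(n,m)$. It also gives NP-hardness results for trees and for two candidates. We know of no later improvement for these problems.

Cygan et al. [4] and Bodlaender et al. [5] showed how to handle connectivity in time single-exponential in the treewidth. Bergougnoux and Kanté [6] extended this to more general widths. Our Lemma 2 adapts their argument to the cost of a vertex boundary, and our destructive bound is essentially an application of that method.

Lampis [7] obtained approximation schemes by rounding the counters of a dynamic program. Dreier, Ganian and Hamm [8] proved a logical meta-theorem of this kind. Keeping $m$ counters to relative accuracy $\varepsilon$ by such rounding costs a factor $(\log n/\varepsilon)^{O(m)}$. Our main technical step, Lemma 4, keeps every score to within $\varepsilon$ times the average score at a cost of $(1/\varepsilon)^{O(m)}$. Removing the logarithm is what yields the optimal exponent $O(1/\delta)$.

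Several other ingredients have earlier sources. The splitting of regions is the usual tree-balancing argument, as in Bodlaender and Hagerup [9]. Steering against an accumulated error goes back to Blackwell [10]. Freezing coordinates that approach their limit is common in discrepancy theory; see Lovett and Meka [11]. Our grouping of rivals is a weighted analogue of perfect hashing [12, 13]. The sum-of-squares test in Section 8 is the convexity idea behind Behrend's sets, which Abboud, Lewi and Williams [14] used in reductions. Excluding subexponential parameter dependence under FPT ≠ W[1] is a known type of argument; see Kundu et al. [15].

## 3 Preliminaries and problem definitions

Write $[g]=\{1,\dots,g\}$. An instance consists of:

- a set $C$ of $m\ge2$ candidates, with a target $c\in C$, the others being *rivals*;
- a graph $G$ on a set $V$ of $n\ge2$ voters, with an initiator $x\in V$;
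- votes $\tau:V\to C$, costs $\pi:V\to\mathbb R_{\ge0}$, and a budget $\mathcal B$.

Our algorithms only add and compare costs. A set $W\subseteq V\setminus\{x\}$ is *budget feasible* if $\pi(W)=\sum_{v\in W}\pi(v)\le\mathcal B$. When $W$ abstains, the votes counted are those in the component $H_W$ of $x$ in $G-W$.

Let $\mathrm{sc}_H(j)$ be the number of voters in $H$ who vote for $j$. The *margin* of $c$ in $H$ is
$$\min_{j\ne c}\frac{\mathrm{sc}_H(c)-\mathrm{sc}_H(j)}{|H|}.$$
Candidate $c$ *wins uniquely* if this is positive.

**Problem Definition 1.** *Constructive Control over Network* asks whether $c$ wins uniquely in $H_W$ for some budget feasible $W$. *Destructive Control over Network* asks whether some rival has strictly more votes than $c$ in $H_W$ for some budget feasible $W$. In the *budgetless* versions, all costs are zero.

This destructive problem is the one that the algorithm in [1] decides. The formal definition in [1] asks instead that some rival win uniquely. That variant reduces to $m-1$ constructive instances, and Section 8 shows that it is NP-hard on trees.

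**Problem Definition 2** (*$\delta$-Margin Control*). We are also given $\delta$, the reciprocal of a positive integer. We must output either NONE or a budget feasible $W$ such that $c$ wins uniquely in $H_W$. The answer NONE is allowed only if no budget feasible set gives $c$ margin at least $\delta$.

Let $\Gamma(S)$ be the set of vertices with a neighbor in $S$, and let $\partial S=\Gamma(S)\setminus S$. A *solution* is a set $H\ni x$ such that $G[H]$ is connected. Its *cost* is $\pi(\partial H)$. Every $H_W$ is a solution with $\partial H_W\subseteq W$. Conversely, every solution $H$ equals $H_{\partial H}$. We may therefore work with solutions in place of abstention sets.

### 3.1 Layouts and width

For $A\subseteq V$, put $\bar A=V\setminus A$ and $U(A)=\{\Gamma(S)\setminus A:S\subseteq A\}$.

**Definition 1** (Boolean-width [16]). A *layout* is a rooted tree whose leaves are the voters and whose internal nodes have two children. Let $V_p$ be the set of leaves under node $p$. The layout has *width at most $w$* if $|U(V_p)|\le2^w$ and $|U(\bar V_p)|\le2^w$ for every $p$.

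It is known that a tree decomposition of width $w$ gives a layout of width at most $w+1$. Duplicate bags until the tree is binary and each voter has a private leaf whose bag contains that voter. Then remove the subtrees with no private leaf, and suppress nodes with one child. Every edge leaving $V_p$ has an endpoint in the bag $X_p$. So, for $A\in\{V_p,\bar V_p\}$ and $S\subseteq A$, the set $\Gamma(S)\setminus A$ is determined by $S\cap X_p$ and $(\Gamma(S)\cap X_p)\setminus A$. There are at most $2^{|X_p|}$ possibilities.

## 4 Our Contribution

In Theorems 1 and 2, the input includes a tree decomposition or a layout of width $w$. The first result shows that destructive control is fixed-parameter tractable.

**Theorem 1.** *Destructive Control over Network can be solved deterministically in time $2^{O(w)}\mathsf{poly}(n,m)$.*

Our main result concerns constructive control.

**Theorem 2.** *$\delta$-Margin Control can be solved deterministically in time*
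$$2^{O(w)}\Big(1+\frac1{m\delta}\Big)^{O(m)}\mathsf{poly}(n,m).$$
*In particular:*

1. *it can be solved in time $2^{O(w+1/\delta)}\mathsf{poly}(n,m)$ for any number of candidates;*
2. *Constructive Control over Network can be solved exactly in time $2^{O(w)}(1+n/m)^{O(m)}\mathsf{poly}(n,m)$.*

Part 2 removes $w$ from the exponent of $n$ in the bound of [1]. Part 1 is polynomial whenever $w$ and $1/\delta$ are $O(\log n)$.

For treewidth, the decomposition need not be supplied, since a 2-approximation can be found in time $2^{O(w)}n$ [17]. Layouts also cover dense networks. For example, interval, circular-arc and permutation graphs have layouts of width $O(\log n)$ that can be found in polynomial time [18]. On these graphs we obtain polynomial algorithms for destructive control, for constructive control with fixed $m$, and for $\delta$-Margin Control with fixed $\delta$.

Can the dependence on $m$ or on $\delta$ be improved? The next theorem limits both, already on trees. Its first part answers the fixed-parameter question of [1] for constructive control in the negative, unless FPT = W[2].

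**Theorem 3.** *The following hold when $G$ is restricted to be a tree.*

1. *Budgetless Constructive Control over Network is W[2]-hard with parameter $m$.*
2. *Unless FPT = W[1], $\delta$-Margin Control has no deterministic algorithm with running time $2^{z/g(z)}\mathsf{poly}(n,m)$, where $z=1/\delta$ and $g$ is positive, computable, nondecreasing and unbounded.*

Finally, the dependence on the network cannot be dropped.

**Theorem 4.** *There is a constant $\delta>0$ for which budgetless $\delta$-Margin Control with two candidates is NP-hard on general graphs.*

## 5 Algorithm for Constructive Control over Network

This section proves Theorem 2. Our table stores a small family of partial solutions for each region of a fixed layout of width $w$. Larger partial solutions are formed by merging smaller ones, and each round of merging introduces a rounding error.

Starting from single voters would take $\log n$ rounds and would force a fine rounding. We start instead from tables computed recursively for far fewer counters, at a higher accuracy. The number of rounds then depends only on the desired accuracy. At the end, we reduce the number of candidates to $O(1/\delta)$ by grouping rivals.

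### Regions

A *region* is a set $V_p$, or a set $V_p\setminus V_q$ where $q$ is a proper descendant of $p$. There are $O(n^2)$ regions, and $V$ is one of them.

The only *$0$-partition* of a region $A$ is $\{A\}$. An *$h$-partition* is obtained by partitioning $A$ into at most five regions and taking an $(h-1)$-partition of each.

**Lemma 1.** *Let $A$ be a region.*

1. *Both $|U(A)|$ and $|U(\bar A)|$ are at most $4^w$.*
2. *For all $S\subseteq A$ and $h\ge0$, some $h$-partition of $A$ has at most $\max(1,|S|/2^h)$ members of $S$ in each part.*

*Proof.* (1) This is immediate for $A=V_p$, so let $A=V_p\setminus V_q$. For $S\subseteq A$, the set $\Gamma(S)\setminus A$ is the union of a member of $U(V_p)$ and a member of $U(\bar V_q)$. For $Z\subseteq\bar A$, the set $\Gamma(Z)\cap A$ is determined by
$$\Gamma(Z\setminus V_p)\cap V_p\in U(\bar V_p)\quad\text{and}\quad\Gamma(Z\cap V_q)\setminus V_q\in U(V_q).$$

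(2) If $|S|\le1$, use $\{A\}$. Otherwise, by induction on $h$, it suffices to partition $A$ into at most five regions that each contain at most half of $S$.

Let $z$ be a deepest node in the subtree of $p$ with $|S\cap V_z|>|S|/2$. It is not a leaf, and it is not in the subtree of $q$. Let $z_1,z_2$ be its children. The sets $A\cap V_{z_1}$, $A\cap V_{z_2}$ and $A\setminus V_z$ partition $A$, and each contains at most half of $S$.

The first two sets are regions or empty. So is the third, unless $q$ exists and is incomparable with $z$. In that case, let $a$ be their lowest common ancestor, with children $a_1$ towards $z$ and $a_2$ towards $q$. Split the third set into $V_p\setminus V_a$, $V_{a_1}\setminus V_z$ and $V_{a_2}\setminus V_q$. Discard all empty parts. ∎

### Compressing a family

**Lemma 2.** *Given a region $A$ and a family $\mathcal F\subseteq2^A$, we can compute in time $\mathsf{poly}(|\mathcal F|,2^w,n)$ a subfamily $\mathcal F'$ of size at most $2^{8w}$ with the following property. If $S\in\mathcal F$, $Z\subseteq\bar A$ and $S\cup Z$ is a solution, then $S'\cup Z$ is a solution of no greater cost for some $S'\in\mathcal F'$.*

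*Proof.* For $H\subseteq V$, count the ordered bipartitions $(H_0,H_1)$ with $x\in H_0$ and no edge between the sides. Empty sides are allowed. If $x\notin H$, there are none. Otherwise there are $2^{r-1}$, where $r$ is the number of components of $G[H]$. So the count is odd exactly when $H$ is a solution.

A *split* of $S\subseteq A$ is an ordered bipartition $(S_0,S_1)$ with no edge between its sides, and with $x\in S_0$ if $x\in A$. Define splits of $Z\subseteq\bar A$ in the same way, with $\bar A$ in place of $A$. For $X_0,X_1\in U(A)$, define:

- $\sigma_S(X_0,X_1)$, the parity of the number of splits of $S$ with $\Gamma(S_i)\setminus A=X_i$ for $i=0,1$;
- $\rho_Z(X_0,X_1)$, the parity of the number of splits of $Z$ with $X_0\cap Z_1=X_1\cap Z_0=\emptyset$.

The count for $S\cup Z$ is congruent to $\langle\sigma_S,\rho_Z\rangle$ modulo 2. Hence $S\cup Z$ is a solution exactly when this inner product over $\mathbb F_2$ equals 1.

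We can list $U(A)$ and $U(\bar A)$ by starting from $\emptyset$ and repeatedly adding the neighborhood of a vertex across the cut. To compute $\sigma_S$, we assign the components of $G[S]$ to sides one at a time, keeping a parity for each pair in $U(A)^2$.

Next consider costs. Put $X=\Gamma(S)\setminus A$ and $Y=\Gamma(Z)\cap A$. Then
$$\pi(\partial(S\cup Z))=\pi\big(((\Gamma(S)\cap A)\cup Y)\setminus S\big)+\pi\big((X\cup(\Gamma(Z)\setminus A))\setminus Z\big).$$
The first term depends only on $S$ and $Y$. The second depends only on $X$ and $Z$.

For each $(X,Y)\in U(A)\times U(\bar A)$, scan the sets $S\in\mathcal F$ with $\Gamma(S)\setminus A=X$ in nondecreasing order of the first term. Keep $S$ if $\sigma_S$ is outside the span of the vectors already kept in this scan. In total, at most $|U(A)|^3|U(\bar A)|\le2^{8w}$ sets are kept.

Suppose $S\cup Z$ is a solution, and consider the scan for its pair $(X,Y)$. The vector $\sigma_S$ is a sum of vectors $\sigma_{S'}$ kept no later than $S$. One of them has inner product 1 with $\rho_Z$. For this $S'$, the set $S'\cup Z$ is a solution, its first cost term is no larger, and its second is the same. ∎

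### Populating the table

A *profile of dimension $d$* is a map $L$ that gives each voter a nonnegative vector in $\mathbb Q^d$ with coordinate sum 1. Write $L(S)=\sum_{v\in S}L(v)$. For example, if each voter gets the unit vector of the candidate they vote for, then $L(S)$ is the vector of scores.

Let $H$ be a solution and $A$ a region. A set $S'\subseteq A$ is a *substitute for $H$ on $A$* if $|S'|=|H\cap A|$ and $(H\setminus A)\cup S'$ is a solution costing no more than $H$. Its *error* is $\|L(S')-L(H\cap A)\|_\infty$.

A *table* $\mathsf{DP}$ stores a family $\mathsf{DP}[A]\subseteq2^A$ for each region $A$. It is *$\alpha$-accurate for $L$* if, for every solution $H$ and region $A$, the family $\mathsf{DP}[A]$ contains a substitute with error at most $\alpha|H\cap A|$.

Fix a positive integer $K$. One *round* turns a table $\mathsf{DP}_{i-1}$ into a table $\mathsf{DP}_i$ by doing the following for each region $A$.

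1. For each partition of $A$ into at most five regions, form all unions of one stored set from each part.
2. Classify the nonempty unions $S$ by the pair $\big(|S|,\lfloor K\,L(S)/|S|\rfloor\big)$, rounding coordinatewise. The empty set has its own class.
3. Apply Lemma 2 to each class, and store the surviving sets in $\mathsf{DP}_i[A]$.

The rounded vectors are nonnegative integer vectors with sum at most $K$. Therefore
$$|\mathsf{DP}_i[A]|\le2^{8w}(n+1)\binom{K+d}{d}\le2^{8w}(n+1)\big(\mathrm e\,(1+K/d)\big)^d.\tag{1}$$
The number of operations in a round is polynomial in $2^w$, $n$, $d$ and the size of the input table.

**Lemma 3.** *Let $H$ be a solution. Let $A_1,\dots,A_r$ be an $h$-partition of $A$ with $H\cap A_i\in\mathsf{DP}_0[A_i]$ for all $i$. Then $\mathsf{DP}_h[A]$ contains a substitute for $H$ on $A$ with error at most $h|H\cap A|/K$.*

*Proof.* The case $h=0$ is trivial. For $h\ge1$, take the at most five regions in the first step of the partition. Apply the induction hypothesis to them in turn, each time to the current solution. This preserves the size, does not increase the cost, and gives total error at most $(h-1)|H\cap A|/K$.

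The resulting solution meets $A$ in one of the unions formed in round $h$. By Lemma 2, some surviving set of the same class is a substitute for it. This last replacement has error at most $|H\cap A|/K$. ∎

### Initialization by dimension reduction

**Lemma 4.** *Given a profile $L$ of dimension $d$ and an integer $k\ge128$, we can compute a $\frac1{kd}$-accurate table for $L$ with $(2^wk^dn)^{O(1)}$ operations.*

*Proof.* We describe a recursive procedure. In both cases below, $\mathsf{DP}_0[A]$ contains all subsets of $A$ of size at most one, and the output is $\mathsf{DP}_h$.

**Case 1: $d\le k$.** Put nothing else in $\mathsf{DP}_0$. Take $h=\lceil\log_2n\rceil$ and $K=hkd$. Lemmas 1(2) and 3 give accuracy $h/K=1/(kd)$. Since $h^d\le d!\,\mathrm e^h\le3k^dn^2$, the bound (1) is $(2^wk^dn)^{O(1)}$.

**Case 2: $d>k$.** Put
$$\eta=k^{-4},\qquad g=\lceil d/k\rceil,\qquad d'=3g+2.$$
Then $3d/k\le d'\le8d/k<d$. Fix a partition of $[d]$ into blocks $I_1,\dots,I_g$ of size at most $k$.

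For each $J\subseteq[d]$ with $|J|\le2g$ and each $y\in\{0,\eta,2\eta,\dots,1\}^d$, define a $d'\times d$ matrix $P_{J,y}$. Its rows are:

- the indicator vectors of $I_1\setminus J,\dots,I_g\setminus J$;
- the unit vector of each $j\in J$;
- the vectors $y$ and $\mathbf1-y$;
- zero rows, as needed.

Every column sums to 2, so $\frac12P_{J,y}L$ is a profile of dimension $d'$. Run the procedure on each of these profiles with $k^5$ in place of $k$. Add the contents of all the resulting tables to $\mathsf{DP}_0$. Then perform $h=\lceil\log_2(2k^6)\rceil$ rounds for $L$, with $K=2hkd$.

**Accuracy in Case 2.** We use induction on $d$. Fix a solution $H$ and a region $A$. Put $s=|H\cap A|$ and $u=s/d$. We need a substitute with error at most $u/k$.

Take the $h$-partition $A_1,\dots,A_r$ given by Lemma 1(2) for $H\cap A$. Put $S_i=H\cap A_i$, $s_i=|S_i|$ and $u_i=s_i/d$. For $i=1,\dots,r$, we replace $S_i$ by a set $S_i'\in\mathsf{DP}_0[A_i]$ that is a substitute for the current solution on $A_i$. Write
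$$e_i=L(S_i')-L(S_i),\qquad D_i=e_1+\dots+e_i,\qquad D_0=0.$$
We maintain two invariants:
$$\|D_i\|_\infty\le\frac{u}{4k}+\eta u+\eta(u_1+\dots+u_i),\tag{2}$$
$$\|D_i\|_2^2\le8\eta u\,(s_1+\dots+s_i).\tag{3}$$
Note that (2) implies $\|D_i\|_\infty\le u/(4k)+2\eta u\le u/(2k)$.

If $s_i\le1$, keep $S_i'=S_i$, and both invariants persist. Otherwise $u>0$ and $u_i\le u/(2k^6)$. Define the *heavy* and the *frozen* coordinates by
$$J_1=\{j:L(S_i)_j>ku_i\},\qquad J_2=\{j:|(D_{i-1})_j|>u/(4k)\}.$$
The coordinates of $L(S_i)$ sum to $du_i$, so $|J_1|\le d/k$. By (3),
$$|J_2|\le\frac{8\eta us}{(u/(4k))^2}=\frac{128d}{k^2}\le\frac dk.$$
Hence $J=J_1\cup J_2$ has size at most $2g$. The vector $\frac12\mathbf1+D_{i-1}/u$ lies in $[0,1]^d$. Obtain $y$ by rounding its coordinates down to multiples of $\eta$.

The table computed for this pair $(J,y)$ is $\frac1{k^5d'}$-accurate for $\frac12P_{J,y}L$. It therefore contains a substitute $S_i'$ with
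$$\|P_{J,y}\,e_i\|_\infty\le\frac{2s_i}{k^5d'}\le\eta u_i.\tag{4}$$

We first bound each coordinate of $e_i$. For $j\in J$, (4) gives $|(e_i)_j|\le\eta u_i$. Now let $j\in I_a\setminus J$. No coordinate in $I_a\setminus J$ is heavy, so $L(S_i)$ sums to at most $k^2u_i$ over that set. By (4), $L(S_i')$ sums to at most $(k^2+\eta)u_i$ over it. Both vectors are nonnegative, so $|(e_i)_j|\le2k^2u_i\le\eta u$. Thus
$$\|e_i\|_\infty\le\eta u.\tag{5}$$

A coordinate in $J_2$ changes by at most $\eta u_i$. By (5), every other coordinate of $D_i$ has absolute value at most $u/(4k)+\eta u$. This proves (2).

Since $|S_i'|=s_i$, we have $\langle\mathbf1,e_i\rangle=0$ and $\|e_i\|_1\le2s_i$. Using the row $y$ in (4), we get
$$\langle D_{i-1},e_i\rangle=u\Big\langle\tfrac12\mathbf1+\frac{D_{i-1}}u,\;e_i\Big\rangle\le u\big(\langle y,e_i\rangle+\eta\|e_i\|_1\big)\le3\eta us_i.$$
Also, $\|e_i\|_2^2\le\|e_i\|_\infty\|e_i\|_1\le2\eta us_i$. So $\|D_i\|_2^2-\|D_{i-1}\|_2^2\le8\eta us_i$, which proves (3).

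After all $r$ replacements, the error is at most $u/(2k)$, and the current solution satisfies the hypothesis of Lemma 3. That lemma gives a substitute in $\mathsf{DP}_h[A]$ with additional error at most $hs/K=u/(2k)$. The total error is at most $u/k$, as required.

**Running time.** Put $\Phi=k^d$. In Case 2 we have $K/d=O(k\log k)$, so (1) is again $(2^w\Phi n)^{O(1)}$. The call has at most $2^d(k^4+1)^d\le\Phi^5$ children. For each child, the corresponding quantity is
$$\Phi'=(k^5)^{d'}\le k^{40d/k}\le\Phi^{1/3}.$$
By induction, the total number of calls is at most $\Phi^9$, because $1+\Phi^5(\Phi^{1/3})^9\le\Phi^9$.

The size of each returned table is bounded by (1), regardless of the depth of recursion. Hence $\mathsf{DP}_0$ also has size $(2^w\Phi n)^{O(1)}$, and each call performs $(2^w\Phi n)^{O(1)}$ operations of its own. ∎

We apply Lemma 4 only to profiles of unit vectors. Each recursive step multiplies the common denominator by $2k^4\le\Phi$, so all denominators are at most $\Phi^{3/2}$ for the initial $\Phi$. The same bound therefore holds for the running time.

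Reading the entry $\mathsf{DP}[V]$ and discarding its non-solutions gives the following.

**Corollary 5.** *Suppose the voters are partitioned into $d$ classes, some possibly empty, and let $k\ge128$ be an integer. In time $(2^wk^dn)^{O(1)}$ we can compute a list of solutions with the following property. For every solution $H$, some listed $H'$ has the same size, has no greater cost, and satisfies*
$$\big|\,|H'\cap Q|-|H\cap Q|\,\big|\le\frac{|H|}{kd}\quad\text{for every class }Q.$$

### Grouping the rivals

Given nonnegative weights $p_j$ on the rivals, the *excess* of a group $R$ is $p(R)-\max_{j\in R}p_j$. The empty group has excess zero.

**Lemma 6.** *For an integer $t\ge1$, we can list in time $2^{O(t)}\mathsf{poly}(m)$ a family of partitions of the rivals, each with at most $4t+1$ groups, with the following property. For all nonnegative weights of total at most 1, some listed partition has excess at most $1/t$ in every group.*

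*Proof.* Let $\ell=\lceil\log_2m\rceil$. Identify the rivals with distinct elements of the field $\mathbb F_{2^\ell}$, written as bit strings in a fixed basis. For a nonzero field element $a$ and a string $\omega$ of length at most $\ell$, let $R_{a,\omega}$ be the set of rivals $j$ such that $aj$ begins with $\omega$.

Consider every $a\ne0$ and every full binary tree of depth at most $\ell$ with at most $4t$ internal nodes. Name the nodes by bit strings, and list the partition $\{R_{a,\omega}:\omega\text{ is a leaf}\}$. There are $2^{O(t)}$ such trees.

Now fix the weights. Call $\omega$ *bad* if $R=R_{a,\omega}$ has excess greater than $1/t$. In that case, summing over ordered pairs,
$$\sum_{j\ne j'\in R}p_jp_{j'}=\sum_{j\in R}p_j\,(p(R)-p_j)>\frac{p(R)}t>\frac1{t^2}.$$

Choose $a\ne0$ uniformly at random. For $j\ne j'$, the element $a(j-j')$ is uniform among the nonzero elements. So $aj$ and $aj'$ agree in their first $i$ bits with probability at most $2^{-i}$. The expected number of bad strings of length $i$ is therefore at most $\min(2^i,t^22^{-i})$. These bounds sum to at most $4t$, so some $a$ has at most $4t$ bad strings.

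For this $a$, start from the empty string and split every bad leaf into its two extensions until no leaf is bad. Strings of length $\ell$ are never bad, because their groups have at most one member. The resulting partition is in the list. ∎

### Proof of Theorem 2

We compute lists of solutions as described below. If some listed $H'$ has cost at most $\mathcal B$ and makes $c$ win uniquely, we output $\partial H'$. Otherwise we output NONE.

Suppose some solution $H$ has cost at most $\mathcal B$ and margin at least $\delta$. We show that a set is output. Put $\zeta=1/(m\delta)$.

**Case 1: $\zeta\ge1$.** Apply Corollary 5 with one class for each candidate and $k=\max(128,\lceil3\zeta\rceil)$. Some listed solution of no greater cost has every score within $\delta|H|/3$ of the score in $H$. Candidate $c$ wins uniquely in it. Since $k\le(1+\zeta)^7$, the running time is as claimed.

**Case 2: $\zeta<1$.** Take $t=2/\delta$. For each partition from Lemma 6, form one class for the voters of $c$ and one for the voters of each group. Add empty classes to reach $d=4t+2$, and apply Corollary 5 with $k=128$.

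Let $p_j=\mathrm{sc}_H(j)/|H|$. In some listed partition, every group has excess at most $\delta/2$. So, in $H$, candidate $c$ leads the combined score of each group by at least $\delta|H|/2$. The corollary gives a solution of no greater cost in which each class count changes by at most $|H|/(128d)<\delta|H|/4$. There, $c$ still outscores every group, and hence every rival.

The running time is $2^{O(w+1/\delta)}\mathsf{poly}(n,m)$. This is within the claimed bound, since $2^\zeta\le1+\zeta$ on $[0,1]$ gives $2^{1/\delta}=2^{m\zeta}\le(1+\zeta)^m$.

Part 1 of the theorem follows from $(1+\zeta)^m\le\mathrm e^{1/\delta}$. Part 2 follows by taking $\delta=1/n$, because every unique win has margin at least $1/n$. ∎

## 6 Algorithm for Destructive Control over Network

Destructive control compares $c$ with one rival at a time, so three classes suffice.

*Proof of Theorem 1.* For each rival $c'$, divide the voters into those for $c$, those for $c'$, and the rest. Apply Corollary 5 with $d=3$ and $k=\max(128,n)$. This takes time $2^{O(w)}\mathsf{poly}(n)$.

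The error in each class count is less than 1, and the counts are integers, so they are preserved exactly. Thus $c'$ can outscore $c$ within the budget if and only if it does so in a listed solution of cost at most $\mathcal B$. ∎

## 7 Hardness for 2 candidates

*Proof of Theorem 4.* Let $\mathrm{vc}(F)$ denote the minimum size of a vertex cover of $F$. We use the following known result [19]. There is a constant $\gamma>0$ such that, given a cubic graph $F$ and an integer $t$, it is NP-hard to distinguish $\mathrm{vc}(F)\le t$ from $\mathrm{vc}(F)\ge(1+\gamma)t$.

### The reduction

Let $F$ have $N$ vertices and $M=3N/2$ edges, and put $t'=\lceil(1+\gamma)t\rceil$. We may assume $t\ge M/3$ and $t'\le N$, since otherwise one of the two cases is impossible.

Create a path of $M-t'\ge1$ voters for the rival, starting at $x$. For each vertex of $F$, attach one more voter for the rival to the last voter of this path. For each edge of $F$, create a voter for $c$ adjacent to the voters of its two endpoints. Take $\delta=1/\lceil6/\gamma\rceil$.

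### Correctness of the reduction

Suppose $\mathrm{vc}(F)\le t$. Keep the path, the voters of a minimum vertex cover, and all edge voters. Candidate $c$ has $M$ votes and leads by at least $t'-t\ge\gamma M/3$. At most $2M$ votes are cast, so the margin is at least $\delta$.

Suppose $\mathrm{vc}(F)\ge(1+\gamma)t$, so that $\mathrm{vc}(F)\ge t'$. A solution in which $c$ has any vote contains the whole path. Say it contains $a$ vertex voters and $b$ edge voters. The $a$ vertices cover those $b$ edges, so $\mathrm{vc}(F)\le a+M-b$. The lead of $c$ is then
$$b-a-(M-t')\le t'-\mathrm{vc}(F)\le0.$$

An algorithm for $\delta$-Margin Control must therefore output a set in the first case and NONE in the second. ∎

## 8 Hardness for trees

We use the standard facts that Hitting Set is NP-hard and W[2]-hard, and that Clique is W[1]-hard, where the parameter is the solution size $k$ [20].

### 8.1 Proof of Theorem 3(1)

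**The reduction.** Let $F_1,\dots,F_p\subseteq[N]$ be nonempty sets, and let $1\le k\le N$. Put $D=3k+1$. For $i\in[k]$ and $a\in[N]$, define $v(i,a)\in\mathbb Z^D$ as follows. Its $i$th triple of coordinates is $(1,a,a^2)$, its last coordinate is $-(1+a+a^2)$, and all other coordinates are zero. Form $p+k$ lists of vectors:

- for each set $F_j$, the list $\{v(i,a):i\in[k],\ a\in F_j\}$;
- for each $i\in[k]$, the list $\{-t\,v(i,a):a\in[N],\ t\in\{0,\dots,p\}\}$.

A *selection* picks one vector from each list. Vector inequalities below are coordinatewise.

**Claim 1.** *There is a hitting set of size at most $k$ if and only if some selection has sum at most $0$.*

*Proof.* Suppose $a_1,\dots,a_k$ hit all the sets. For each $F_j$, select $v(i,a_i)$ for some $i$ with $a_i\in F_j$. If index $i$ is used $t_i$ times, select $-t_iv(i,a_i)$ from the list of $i$. The sum is zero.

Conversely, every listed vector has coordinate sum zero, so a selection with sum at most $0$ has sum exactly $0$. Suppose the list of $i$ contributes $-t\,v(i,a_i)$. Let $v(i,b_1),\dots,v(i,b_r)$ be the vectors with index $i$ selected for the sets. Then $r=t$, $\sum b_j=ta_i$ and $\sum b_j^2=ta_i^2$. It follows that $\sum(b_j-a_i)^2=0$, so every $b_j$ equals $a_i$. Hence $a_1,\dots,a_k$ hit all the sets. ∎

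The candidates are $c$ and the rivals $1,\dots,D$, so $m=3k+2$. The *deficit* of a set $S$ of voters is the vector $(\mathrm{sc}_S(j)-\mathrm{sc}_S(c))_{j\in[D]}$. Candidate $c$ wins uniquely exactly when the deficit is at most $-\mathbf1$.

For $z\in\mathbb Z^D$, put $R=1+\|z\|_\infty$. Let $P(z)$ be a path that first has $z_j+R$ voters for each rival $j$, and then has $R$ voters for $c$. Its deficit is $z$. A prefix with no voter for $c$ has deficit at least $0$. Every other prefix has deficit at least $z$.

For a list ordered as $z_0,\dots,z_r$, form a *leg* by concatenating $P(z_1-z_0),\dots,P(z_r-z_{r-1})$. Each $z_i-z_0$ is the deficit of a prefix of the leg, possibly the empty prefix. Moreover, every prefix has deficit at least $z_i-z_0$ for some $i$.

Let $o$ be the sum of the first vectors of all lists. The *handle* is the path $P(o-\mathbf1)$, and $x$ is its first voter. Attach the start of every leg to the last voter of the handle. The result is a tree of polynomial size.

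**Correctness of the reduction.** Given a selection with sum at most $0$, keep the handle and the corresponding prefix of each leg. The deficit is the sum of the selection minus $\mathbf1$, so $c$ wins uniquely.

Conversely, let $c$ win uniquely in a solution $H$. If $H$ is a proper prefix of the handle, its deficit cannot be at least $0$, so it is at least $o-\mathbf1$. Otherwise $H$ contains the whole handle, whose deficit is $o-\mathbf1$. In both cases, $H$ meets each leg in a prefix. So the deficit of $H$ is at least the sum of some selection minus $\mathbf1$. That selection has sum at most $0$, and Claim 1 completes the proof. ∎

**Remark.** The reduction runs in polynomial time. It also shows that the destructive variant asking for a *unique* winning rival is NP-hard on trees. Root the tree at $x$, and give each rival $j$ a twin candidate $j'$. Between each voter for $j$ and that voter's children, insert a voter for $j'$ of cost 1. All other costs and the budget are zero. Twins now always tie, so only $c$ can win uniquely, and it can do so exactly when it could before. Take a new candidate with no votes as the target of destructive control.

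### 8.2 Proof of Theorem 3(2)

**The reduction.** Let $(F,k)$ be an instance of Clique with $N$ vertices, at least one edge, and $k\ge2$. Name the vertices by distinct bit strings of length $\ell=\lceil\log_2N\rceil$.

We first build a set system. Its universe $\Omega$ contains a tag for each $i\in[k]$ and a tag for each pair $\{i,j\}\subseteq[k]$ with $i\ne j$. For each ordered pair $i\ne j$, it also contains the block $\Omega_{ij}=\{(i,j)\}\times[\ell]\times\{0,1\}$. For a vertex $a$, let $\kappa_{ij}(a)=\{(i,j,r,a_r):r\in[\ell]\}$. The family $\mathcal S$ contains:

- for each $i$ and each vertex $a$, the set consisting of tag $i$ and $\bigcup_{j\ne i}\kappa_{ij}(a)$;
- for each $i<j$ and each ordered pair $(a,b)$ of adjacent vertices, the set consisting of tag $\{i,j\}$, $\Omega_{ij}\setminus\kappa_{ij}(a)$ and $\Omega_{ji}\setminus\kappa_{ji}(b)$.

An exact cover of $\Omega$ chooses one set for each tag. The block $\Omega_{ij}$ is then covered exactly when the sets with tags $i$ and $\{i,j\}$ use the same vertex for $i$. So an exact cover exists if and only if $F$ has a $k$-clique.

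The candidates are $\Omega\cup\{c\}$. The initiator $x$ and one leaf attached to it vote for $c$. For each $S\in\mathcal S$, attach to $x$ a path with one voter for each element of $S$. Set
$$\mathcal B=\sum_{S\in\mathcal S}|S|-|\Omega|,\qquad\delta=\frac1{|\Omega|+2}.$$
The budget is nonnegative, because $F$ has an edge and so $\mathcal S$ covers $\Omega$. The first voter on the path of $S$ costs $|S|$. Every other voter costs $\mathcal B+1$.

**Correctness of the reduction.** A budget feasible set can only remove whole paths. The budget condition says that the sets of the remaining paths have total size at least $|\Omega|$. Candidate $c$ has two votes, so it wins uniquely exactly when those sets are disjoint. Thus budget feasible winning sets correspond to exact covers. Each has $|\Omega|+2$ participants and margin exactly $\delta$. An algorithm for $\delta$-Margin Control therefore decides whether $F$ has a $k$-clique.

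Suppose its running time is $2^{z/g(z)}\mathsf{poly}(n,m)$, where $z=1/\delta$. We have $\ell\le z\le3k^2\ell$. If $g(\ell)\ge k^2$, then $2^{z/g(z)}\le2^{3\ell}\le8N^3$, and the instance is decided in time $\mathsf{poly}(N,k)$. Otherwise $N$ is bounded by a computable function of $k$, and we use exhaustive search. Hence Clique is fixed-parameter tractable, and FPT = W[1]. ∎

## 9 Conclusion and Open Questions

Destructive control is fixed-parameter tractable in the width of the network. Constructive control with a promised margin is fixed-parameter tractable in the width and the inverse margin, for any number of candidates and with no increase in the budget. Unless FPT = W[2], the number of candidates cannot replace the inverse margin as a parameter.

We have not optimized the constants in our exponents, and they are large. What is the best constant in the exponent $O(m)$ of the exact algorithm? It would also be interesting to know whether $\delta$-Margin Control, for each fixed $\delta$, can be solved in polynomial time on planar networks.
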